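# From the Support Ceiling to a Worst-Case Calibration Barrier for Every Nonparametric Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian bootstrap draws a random probability measure and reads confidence limits for any target from its percentiles. We ask whether some prior, hierarchy or empirical Bayes rule can give such one-sided limits the accuracy of the double bootstrap. We prove that none can, if the random measure is chosen without reference to the target and accuracy is required over all populations and all variables $f(X)$ with a given law. Averaged over nominal levels, the worst-case coverage deficit has explicit lower bounds at every sample size $n$. For the expected shortfall at level $p$ of an exponential or finite-mean Pareto variable, it is at least $p^{-4n}\Phi(-\sqrt{8n\log(1/p)})$. For the mean of a gamma variable with skewness $\gamma$, the smallest level-averaged error among methods consistent under normality is asymptotic to $\gamma/(6\sqrt{\pi n})$, and Hartigan's half-sampling attains it. For the length of a normal mean vector, an error of order $n^{-1/2}$ is unavoidable at each fixed level.

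**Keywords:** Bayesian bootstrap; double bootstrap; probability matching; coverage calibration; half-sampling; expected shortfall

**MSC:** 62G09; 62G15; 62C20; 60E15

## 1. Introduction

The bootstrap of Efron [1] and the Bayesian bootstrap of Rubin [2] both describe uncertainty by a random distribution. One set of draws then serves every target, since a confidence limit is a percentile of the target across the draws. The informative versions of Hjort [3] and Muliere and Secchi [4] keep this form and add prior mass outside the sample.

Campirán García [5] recently combined two Dirichlet levels with a calibration loop to obtain the Informative Bayesian Double Bootstrap (IBDB). That paper shows that prior mass removes the *support ceiling*, the bound $1-p^n$ on the coverage of a $p$-quantile by intervals confined to the sample range. It also argues, from simulations against four competitors, that escaping the ceiling is not enough and that a separate calibration stage is needed.

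For smooth functions of means, under moment and Cramér conditions, the double bootstrap lowers the one-sided coverage error at a fixed level from order $n^{-1/2}$ to order $n^{-1}$ [6,7]. Could a better random measure have achieved this without calibration? Expansions for particular priors cannot decide the question. The weights might depend on the data in any way, be dependent or nonexchangeable, and leave any amount of mass outside the sample.

We answer the question for all data-dependent random probability measures at once. The accuracy of the double bootstrap for a variable $f(X)$ depends only on the law $Q$ of that variable. We therefore fix $Q$ and take the worst case over the populations $F$ and functions $f$ that produce it. There are three results.

- **Finite-sample barrier (Theorem 1).** Upper limits undercover, on average over nominal levels, by an explicit amount at every $n$. We treat gamma and skewed stable means, the normal standard deviation, and the expected shortfall under exponential or Pareto tails. The last bound depends only on $p^n$, as the support ceiling does, but no prior escapes it.
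- **Sharp constant (Theorem 2).** For a gamma mean with skewness $\gamma$, among methods consistent under normality, the optimal level-averaged error is asymptotic to $\gamma/(6\sqrt{\pi n})$. The half-sampling method of Hartigan [8] attains it.
- **Fixed-level barrier (Theorem 3).** For the length of a normal mean vector, one tail of the equal-tailed interval has error at least of order $n^{-1/2}$. This holds even if the method is designed for the chosen level.

Section 2 reduces an arbitrary method to nonnegative weights and develops the inequalities needed for them. Section 3 proves the three theorems. Section 4 evaluates the expected-shortfall bound, and Section 5 discusses earlier work and limitations.

## 2. From a Random Probability Measure to Nonnegative Weights

### 2.1. Motivating Example

Take five standard exponential observations $\xi_1,\dots,\xi_5$ and an independent random probability vector $W$. Set
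$$U=\Pr\Big(\sum_i W_i\xi_i<1\ \Big|\ \xi\Big).$$
Percentile limits for the mean are exact at all levels only if $U$ is uniform, which requires $\mathbb EU=1/2$.

Proposition 3 below shows that every fixed probability vector $w$ satisfies $\Pr(\sum w_i\xi_i<1)\ge 0.559$. Hence no law of $W$ is calibrated. The same obstruction will be shown to survive data-dependent weights and prior mass.

### 2.2. Posterior-Type Methods and Their Coverage

Let $X_1,\dots,X_n$ be i.i.d. from $F$ on $\mathcal X=\mathbb R$, or on any uncountable standard Borel space. A *posterior-type method* is a Markov kernel $\Pi$ that assigns to the data, and to an optional independent seed, the law of a random probability measure $P$ on $\mathcal X$. The kernel does not depend on the target.

The definition includes:

- the posterior of the population distribution under any prior, with any number of hierarchical levels and any empirical Bayes rule;
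- martingale posteriors [9];
- all bootstraps with nonnegative weights;
- Monte Carlo versions of these, and the two generative layers of the IBDB.

For a Borel map $f:\mathcal X\to\mathbb R^d$, write $F_f$ and $P_f$ for the image measures. Given a functional $T$, put $\theta=T(F_f)$ and $\theta^*=T(P_f)$, with any fixed convention where the latter is undefined. The upper percentile limit at level $u\in(0,1)$ is
$$\hat\theta_u=\sup\{y:\Pi(\theta^*<y)\le u\}.$$
Lower limits are obtained by applying this definition to $-T$. With $U=\Pi(\theta^*<\theta)$, left continuity shows that the coverage is
$$C(u)=\Pr(\theta\le\hat\theta_u)=\Pr(U\le u).$$

For a law $Q$, define the worst-case *average deficit* and *average error* by
$$D_n(\Pi,Q)=\sup_{F_f=Q}\int_0^1\{u-C(u)\}\,du,\qquad R_n(\Pi,Q)=\sup_{F_f=Q}\int_0^1|u-C(u)|\,du .$$
The suprema run over pairs $(F,f)$, and $R_n\ge D_n$. Integration by parts gives, for continuously differentiable $\chi$,
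$$\mathbb E\chi(U)-\int_0^1\chi(u)\,du=\int_0^1\chi'(u)\{u-C(u)\}\,du.\tag{1}$$
In particular, the average deficit of a pair is $\mathbb EU-1/2$.

**Notation convention.** We write $\Gamma_s$ for a gamma variable with shape $s$ and unit scale, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $|\cdot|$ for the Euclidean norm.

### 2.3. Reduction to a Weight Model

Let $\Delta=\{w\in[0,1]^n:\sum_{i=1}^n w_i\le1\}$ and $w_0=1-\sum_{i=1}^n w_i$. A *weight model* consists of a random probability measure $\nu$ on $\Delta$, variables $\xi_1,\dots,\xi_n$ that are i.i.d. from $Q$ and independent of $\nu$, and a point $v\in\mathbb R^d$. In this model the random measure $P_f$ is
$$\sum_{i=1}^n w_i\delta_{\xi_i}+w_0\delta_v,\qquad w\sim\nu.\tag{2}$$

The next proof uses a population too irregular to be learned away from the sample, in the spirit of Robins and Ritov [10].

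**Proposition 1** (Reduction). *Fix $\Pi$, $n$ and $\varepsilon\in(0,1)$. There is a law for $\nu$ with the following property. For every $Q$ and $v$, there are a random pair $(F,f)$, always satisfying $F_f=Q$, and an event of probability at least $1-\varepsilon$, conditionally on which the $\Pi$-law of $P_f$ follows the weight model.*

**Proof.** *Step 1 (the random pair).* By Borel isomorphism, identify $\mathcal X$ with $\mathbb N\times[0,1)^2$. Write $[y]$ for $y$ modulo one. Choose an integer $N\ge n^2/\varepsilon$ and independent uniform variables $a_j,b_j,c_j$ on $[0,1)$, for $j\le N$.

Let $F$ be the law of $(J,Y,[a_J+b_JY])$, where $J$ and $Y$ are independent and uniform on $\{1,\dots,N\}$ and $[0,1)$. It is carried by
$$A=\{(j,y,[a_j+b_jy]):j\le N,\ 0\le y<1\}.$$
Let the Borel map $\psi$ send the uniform law to $Q$. Set $f(j,y,z)=\psi([y+c_j])$ on $A$ and $f=v$ elsewhere. Then $F_f=Q$.

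*Step 2 (the observed values).* Write $X_i=(J_i,Y_i,Z_i)$. Condition on the event that the $J_i$ are distinct, which has probability at least $1-\varepsilon$. The $c_j$ are independent of the data and the seed. Hence $\xi_i=f(X_i)$ are i.i.d. from $Q$ and independent of the data and the seed.

Let $\nu$ be the $\Pi$-law of $(P\{X_1\},\dots,P\{X_n\})$. It is a function of the data and the seed, so its law depends on neither $Q$ nor $v$.

*Step 3 (the remaining mass).* Given the data and the seed, any point $x=(j,y,z)$ outside the sample belongs to $A$ with probability zero. This is immediate if $j>N$. If $j\le N$ was not observed, it holds because $a_j$ is uniform.

If $j=J_i$, then $b_j$ is still uniform, and $x\in A$ requires $z=[Z_i+b_j(y-Y_i)]$. This has probability zero when $y\ne Y_i$, and it forces $x=X_i$ when $y=Y_i$.

By Fubini's theorem, almost surely $P(A\setminus\{X_1,\dots,X_n\})=0$ for $\Pi$-almost every $P$. This gives (2). $\square$

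Consequently, the expectation of any $[0,1]$-valued function of the $\Pi$-law of $\theta^*$, averaged over the random pair, is within $\varepsilon$ of its value in the weight model.

### 2.4. The Sign of a Weighted Sum

We need lower bounds that hold for every nonnegative weight vector, including those for which no central limit theorem applies. They come from an exact steepest-descent formula. Its contour is known in the theory of Lévy processes with completely monotone jumps [11,12]. We prove the version required here.

Let $g(\zeta)=-\log(1-\zeta)-\zeta$. Take finitely many numbers $s_j>0$ and $0\le a_j<b_j$, and put
$$\Lambda(z)=\sum_js_j\{g(b_jz)-g(a_jz)\}=z^2\int\frac{\rho(dt)}{1-tz},\qquad \rho(dt)=\sum_js_j\,t\,\mathbf 1_{[a_j,b_j]}(t)\,dt.\tag{3}$$
Write $M_k=\int t^k|1-tz|^{-2}\rho(dt)$.

**Proposition 2** (Angular formula). *Suppose that $a_1=0$ and $b_1=b:=\max_jb_j$, and let $S$ have characteristic function $y\mapsto e^{\Lambda(iy)}$. For each $r>0$ there is exactly one $z=re^{i\vartheta}$ with $0<\vartheta<\pi/2$ at which $\Lambda$ is real. The number $\tau=-\Lambda(z)$ increases from $0$ to $\infty$ with $r$. The resulting function $\vartheta(\tau)$ is continuous, $\vartheta(0+)=\pi/2$, and*
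$$\tau=r^2M_0,\qquad 2\tau\cos\vartheta=r^3M_1,\tag{4}$$
$$\Pr(S<0)-\frac12=\frac1\pi\int_0^\infty\Big\{\frac\pi2-\vartheta(\tau)\Big\}e^{-\tau}\,d\tau.\tag{5}$$

**Proof.** *Step 1 (the curve).* For $z=x+iy$ with $|z|=r$ and $y>0$, we have $\Lambda(z)=z^2M_0-r^2zM_1$. Therefore
$$\frac{\operatorname{Im}\Lambda(z)}y=2xM_0-r^2M_1=\int\frac{2x-tr^2}{1-2tx+t^2r^2}\,\rho(dt).$$
At fixed $r$, the integrand has derivative $2|1-tz|^{-4}>0$ in $x$. The integral is negative at $x=0$.

It is positive for $x$ near $r$. If $r\le1/b$, the numerator is positive for $x>r/2$. If $r>1/b$, use the fact that $\arg\{1/(1-tz)\}$ increases with $t$ to obtain
$$\operatorname{Im}\Lambda(z)\ge s_1\arg\frac1{1-bz}-y\sum_js_j(b_j-a_j)\longrightarrow s_1\pi\quad\text{as }z\to r.$$
There is thus a unique zero $z(r)$, which is smooth in $r$ by the implicit function theorem. At this zero $r^2M_1=2xM_0$, so $\Lambda=z(z-2x)M_0=-r^2M_0$. This proves (4). It also gives $\cos\vartheta\le rb/2$, so $\vartheta\to\pi/2$ as $r\to0$.

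*Step 2 (monotonicity).* On the curve, the angular derivative of $\operatorname{Im}\Lambda$ is nonzero, so $\Lambda'\ne0$. Hence $d\tau/dr$ never vanishes. Since $\tau>0$ and $\tau(0+)=0$, the function $\tau$ is increasing. Moreover, $|e^{\Lambda(z)}|=O(|z|^{-s_1})$ as $|z|\to\infty$ in the first quadrant, so $\tau\to\infty$.

*Step 3 (inversion).* The characteristic function vanishes at infinity, so $S$ has no atoms. Fourier inversion gives
$$\Pr(S>0)=\frac12+\frac1\pi\lim_{r_0\to0,\ r_1\to\infty}\operatorname{Im}\int_{ir_0}^{ir_1}e^{\Lambda(z)}\frac{dz}z.$$
Move the path to the curve. The connecting arc of radius $r_0$ contributes $o(1)$ because its angle tends to zero. The arc of radius $r_1$ contributes $o(1)$ by the decay in Step 2. The limit is therefore $\int_0^\infty e^{-\tau}d\vartheta(\tau)$, and integration by parts yields (5). $\square$

For $L>0$ define
$$B(L)=e^{4L}\,\Phi(-\sqrt{8L}).$$
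Then $B(0+)=1/2$, and $B(L)\sim1/(4\sqrt{\pi L})$ as $L\to\infty$.

**Proposition 3** (Nonnegative weights preserve asymmetry). *Let $w\in[0,\infty)^n$ be nonzero, let $Y_1,\dots,Y_n$ be i.i.d., and put*
$$\beta(w)=\Pr\Big\{\sum_iw_i(Y_i-\mathbb EY_i)<0\Big\}-\frac12 .$$

*(a) If $Y_i\sim\Gamma_s$, then $\beta(w)\ge\Pr(\Gamma_{ns}<ns)-1/2$.*

*(b) If $Y_i\sim\Gamma_s$, $\gamma=2/\sqrt s$ and $|w|=1$, then*
$$\beta(w)\ge\gamma\,h(\max_iw_i)\sum_iw_i^3 .$$
*Here $h$ depends only on $s$, is positive and nonincreasing, and satisfies $h(0+)=1/(6\sqrt{2\pi})$.*

*(c) Suppose that $Y_i=0$ with probability $p\in(0,1)$, and that otherwise $Y_i$ follows a mixture of exponential laws with finite mean. Then $\beta(w)\ge B(n\log(1/p))$.*

**Proof.** (a) Here $\Lambda(z)=s\sum_ig(w_iz)$. Fix $\tau$, let $re^{i\vartheta}$ be the corresponding point of the curve, and put $G(t)=g(te^{i\vartheta})$. The argument of
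$$G'(t)=\frac{te^{2i\vartheta}}{1-te^{i\vartheta}}$$
increases strictly from $2\vartheta$ to $\pi+\vartheta$. Thus $\operatorname{Im}G$ first increases and then decreases to $-\infty$. It has a unique positive zero $t_*$, and $\operatorname{Im}G'(t_*)<0$.

The argument of $G'$ varies by less than $\pi$. The derivative of
$$t\mapsto\operatorname{Im}\frac{G(t)-G(t_*)}{G'(t_*)}$$
therefore has the sign of $t-t_*$, and this function is nonnegative. Average it over $t=w_1r,\dots,w_nr$. Since $n^{-1}\sum_iG(w_ir)=-\tau/(ns)$ and $\operatorname{Im}\{1/G'(t_*)\}>0$, we obtain $\tau\le\tau_*:=-nsG(t_*)$.

Let $\vartheta_1$ be the angle function for $w=(1,\dots,1)$. By the uniqueness of $t_*$, its curve meets each ray in the open quadrant exactly once. So $\vartheta_1$ is continuous and injective with $\vartheta_1(0+)=\pi/2$, and hence decreasing. It follows that
$$\vartheta(\tau)=\vartheta_1(\tau_*)\le\vartheta_1(\tau),$$
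and (5) proves the claim.

(b) Scale the sum to unit variance, and put $m=\max_iw_i$ and $\kappa=\gamma\sum_iw_i^3$. Then
$$b=m/\sqrt s,\qquad \int d\rho=\tfrac12,\qquad \int t\,d\rho=\kappa/6 .$$
Fix $\eta\in(0,1)$. For $r\le\eta/b$ we have $1-\eta\le|1-tz|\le1+\eta$ on the support of $\rho$. By (4), this range of $r$ covers all $\tau\le\eta^2s/(8m^2)$. On that range,
$$\frac\pi2-\vartheta\ge\cos\vartheta=\frac{\sqrt\tau\,M_1}{2M_0^{3/2}}\ge(1-\eta)^5\,\frac\kappa6\sqrt{2\tau}.$$
By (5), the claim holds with
$$h(m)=\sup_{0<\eta<1}\frac{(1-\eta)^5}{6\pi}\int_0^{\eta^2s/(8m^2)}\sqrt{2\tau}\,e^{-\tau}\,d\tau .$$

(c) Put $L=n\log(1/p)$ and first take a finite mixture. We use the classical factorization of its transform [13]. The function $p+\sum_k\pi_k/(1-b_kz)$ has one zero between consecutive poles and one beyond the last pole. It therefore equals
$$\prod_k\frac{1-a_kz}{1-b_kz},\qquad 0<a_k<b_k .$$
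Letting $z\to\infty$ gives $\prod_ka_k/b_k=p$. The centered weighted sum thus has the form (3), with a measure $\rho_0$ satisfying $\int t^{-2}\rho_0(dt)\le L$.

Add an independent centered gamma variable with shape $\varepsilon$ and scale equal to the right endpoint $b$ of the support of $\rho_0$. Proposition 2 now applies with $\rho=\rho_0+\varepsilon t\mathbf 1_{[0,b]}(t)\,dt$.

At a point of the curve, put $c=2\cos\vartheta$ and $k(x)=x^2-2x^3/(3c)$. For $x\ge0$ we have $k(x)\le c^2/3$, and $\int_0^\infty k(x)_+\,dx/x=3c^2/8$. Since $|1-tz|^2\ge\sin^2\vartheta$, Equation (4) gives
$$\frac\tau3=\int\frac{k(tr)}{|1-tz|^2}\,\frac{\rho(dt)}{t^2}\le\frac{c^2(L+2\varepsilon)}{3\sin^2\vartheta}.$$
Hence $\cot\vartheta\ge\sqrt{\tau/(4L')}$ with $L'=L+2\varepsilon$. The right side of (5) is then at least
$$\frac1\pi\int_0^\infty\arctan\sqrt{\frac\tau{4L'}}\;e^{-\tau}\,d\tau=\frac1\pi\int_0^\infty\frac{e^{-4L'x^2}}{1+x^2}\,dx=B(L').$$

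Let $\varepsilon\to0$. The portmanteau theorem gives $\Pr(S\le0)\ge1/2+B(L)$ for the original sum $S$. The same argument extends this to a general mixture, after approximating its random scale in $L^1$ by positive variables with finitely many values.

Finally, $\Pr(S=0)=0$. The only atom of $S$ occurs when all positively weighted $Y_i$ vanish, and it is negative. $\square$

## 3. The Calibration Barrier

### 3.1. Bounds at Every Sample Size

We use the representation of expected shortfall in [14]:
$$\mathrm{ES}_p(H)=\min_c\Big\{c+\frac1{1-p}\int(x-c)_+\,H(dx)\Big\}.$$
The minimum is attained at any $p$-quantile of $H$.

**Theorem 1** (Finite-sample barrier). *The following hold for every $n\ge1$ and every posterior-type method $\Pi$.*

*(i) If $T$ is the mean and $Q$ is the law of $\Gamma_s$, then $D_n(\Pi,Q)\ge\Pr(\Gamma_{ns}<ns)-1/2$.*

*(ii) If $T$ is the standard deviation and $Q=N(0,1)$, then $D_n(\Pi,Q)\ge\Pr(\chi_n^2<n)-1/2$.*

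*(iii) Let $T=\mathrm{ES}_p$. Suppose that $Q((q,\infty))=1-p$ and that the excess over $q$ is a mixture of exponential laws with finite mean. Then*
$$D_n(\Pi,Q)\ge p^{-4n}\,\Phi\big(-\sqrt{8n\log(1/p)}\big).$$

*(iv) If $T$ is the mean and $Q$ is a centered stable law of index $a\in(1,2)$, totally skewed to the right, then $D_n(\Pi,Q)\ge1/a-1/2$.*

**Proof.** In each case we choose a function $\ell$ and a point $v$ such that $\int\ell\,dQ=0$, $\ell(v)<0$, and
$$\int\ell\,dH<0\ \Longrightarrow\ T(H)<T(Q).$$

| Case | $\ell(x)$ | $v$ |
|---|---|---|
| (i) | $x-s$ | any number below $s$ |
| (ii) | $x^2-1$ | $0$ |
| (iii) | $(x-q)_+-\int(y-q)_+\,Q(dy)$ | $q$ |
| (iv) | $x$ | any negative number |

In the weight model, $\theta^*<\theta$ then holds whenever $w=0$ or $\sum_iw_i\ell(\xi_i)<0$. Let $W$ be a draw from $\nu$, and put $\beta(w)=\Pr\{\sum_iw_i\ell(\xi_i)<0\}-1/2$. Since $W$ is independent of $\xi$, Proposition 1 and (1) give
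$$D_n(\Pi,Q)+\varepsilon\ge\tfrac12\Pr(W=0)+\mathbb E[\beta(W);\,W\ne0]\ge\inf_{w\ne0}\beta(w).\tag{6}$$

Proposition 3(a) bounds the infimum in case (i). It also covers (ii), because $\xi_i^2/2\sim\Gamma_{1/2}$. Proposition 3(c) covers (iii). In case (iv), $\sum_iw_i\xi_i$ has the law of a positive multiple of $\xi_1$, and $\Pr(\xi_1<0)=1/a$ [15]. Let $\varepsilon\to0$. $\square$

Part (iii) includes the exponential law and every Pareto law with finite mean, since a Pareto excess is exponential with a gamma-distributed rate. Part (iv) shows that with infinite variance the worst-case error need not tend to zero for any method.

The barrier does not require a grossly wrong prior. In (i), all mass outside the sample may be assigned a value arbitrarily close to the true mean. If $P$ simply reweights the sample with weights independent of the data, no reduction is needed, and the bounds hold for $F=Q$ and $f(x)=x$.

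### 3.2. The Sharp Constant

The bound in Theorem 1(i) corresponds to equal weights, which express no uncertainty. A consistent method must randomize its weights, and this raises the bound by a factor of $\sqrt2$.

*Half-sampling* [8] takes $P$ to be the empirical distribution of a uniformly chosen nonempty subset of the observations.

**Theorem 2** (Minimax calibration). *Let $T$ be the mean, and let $Q_\gamma$ be a gamma law with skewness $\gamma>0$.*

*(i) If posterior-type methods $\Pi_n$ satisfy $R_n(\Pi_n,N(0,1))\to0$, then*
$$\liminf_{n\to\infty}\sqrt n\,D_n(\Pi_n,Q_\gamma)\ge\frac\gamma{6\sqrt\pi}.$$

*(ii) If $Q$ has a density, a finite eighth moment and skewness $\gamma(Q)$, then half-sampling satisfies $\sqrt n\,R_n\to|\gamma(Q)|/(6\sqrt\pi)$.*

*Consequently,*
$$\inf_\Pi\max\{R_n(\Pi,N(0,1)),\,R_n(\Pi,Q_\gamma)\}\sim\frac\gamma{6\sqrt{\pi n}}.$$

**Proof of (i).** It suffices to consider subsequences along which $\sqrt nD_n(\Pi_n,Q_\gamma)$ is bounded. Apply Proposition 1 with $\varepsilon=1/n$. The same law of $\nu$ serves the gamma and normal cases. Let $W,W'$ be conditionally independent draws from $\nu$, and put $\hat W=W/|W|$, with $\hat W=0$ if $W=0$.

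*Step 1 (large weights are rare).* By (6) and Proposition 3(b),
$$D_n(\Pi_n,Q_\gamma)+\frac1n\ge\frac12\Pr(W=0)+\gamma\,\mathbb E\Big[h(\max_i\hat W_i)\sum_i\hat W_i^3;\ W\ne0\Big].\tag{7}$$
Fix $\delta\in(0,1)$. When $\max_i\hat W_i>\delta$, the quantity inside the expectation is at least $h(1)\delta^3$. Hence the event $E_\delta=\{W\ne0,\ \max_i\hat W_i\le\delta\}$ has probability tending to one.

*Step 2 (consistency limits the overlap).* Take $Q=N(0,1)$ and $v<0$. Equation (1) with $\chi(u)=u(1-u)$ shows that $\mathbb EU(1-U)=1/6+o(1)$ in the weight model, uniformly in $v$. Letting $v\uparrow0$ gives the same statement for
$$U=\nu\{w:w\cdot\xi<0\text{ or }w=0\}.$$
For unit vectors $w,w'$, we have $\Pr(w\cdot\xi<0\le w'\cdot\xi)=\arccos(w\cdot w')/(2\pi)$. Since $\Pr(W=0)\to0$,
$$\mathbb E\arccos(\hat W\cdot\hat W')=\pi/3+o(1).$$
The inner product lies in $[0,1]$, where $\arccos$ is concave and decreasing. Jensen's inequality gives $\mathbb E(\hat W\cdot\hat W')\le1/2+o(1)$. Therefore
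$$\frac1n\Big(\mathbb E\sum_i\hat W_i\Big)^2\le|\mathbb E\hat W|^2\le\mathbb E\big|\mathbb E[\hat W\mid\nu]\big|^2=\mathbb E(\hat W\cdot\hat W')\le\frac12+o(1).$$

*Step 3 (the third moment).* Put $c=\sqrt{2/n}$. For $x\ge0$, the inequality $x(x-c)^2\ge0$ reads $x^3\ge2cx^2-c^2x$. Thus
$$\mathbb E\Big[\sum_i\hat W_i^3;\,E_\delta\Big]\ge2c\Pr(E_\delta)-c^2\,\mathbb E\sum_i\hat W_i\ge c\,\{1-o(1)\}.$$
Substitution in (7) gives $\liminf\sqrt nD_n\ge\sqrt2\,\gamma\,h(\delta)$. Let $\delta\to0$. $\square$

**Proof of (ii).** Standardize $\xi_i=f(X_i)$ to mean zero and variance one, and put $b_i=\xi_i/|\xi|$. With independent random signs $\epsilon_i$,
$$U=\Pr\Big(\sum_i\epsilon_ib_i<-\sum_ib_i\ \Big|\ \xi\Big)+O(2^{-n}).$$

*Step 1 (conditional normality).* Let $K$ be the Kolmogorov distance between the conditional law of $\sum_i\epsilon_ib_i$ and $\Phi$. Esseen's smoothing inequality gives
$$K\le C\int_0^n\Big|\prod_i\cos(tb_i)-e^{-t^2/2}\Big|\frac{dt}t+\frac Cn.$$
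By the moment assumption, outside an event of probability $O(1/n)$,
$$|\xi|^2\ge n/2,\qquad\sum_i\xi_i^4\le2n\,\mathbb E\xi_1^4,\qquad\max_i|\xi_i|\le n^{1/4}.$$
Work under these three bounds. For $t\le|\xi|n^{-1/4}$, all $|tb_i|\le1$. Expanding $\log\cos$ bounds the difference in the integrand by $Ct^4e^{-t^2/2}\sum_ib_i^4$. This range contributes $O(1/n)$.

On the remaining range the Gaussian term is negligible. In the product term substitute $t=|\xi|x$, so that $n^{-1/4}\le x\le\sqrt{2n}$. Since $Q$ has a density, there is $c_0>0$ such that
$$\mathbb E\prod_i|\cos(x\xi_i)|\le\Big\{\frac{1+\mathbb E\cos(2x\xi_1)}2\Big\}^{n/2}\le e^{-c_0n\min(x^2,1)}\le e^{-c_0\sqrt n}.$$
It follows that $\mathbb EK=O(1/n)$.

*Step 2 (the Student statistic).* Let $t_n=\sqrt n\,\bar\xi/\hat\sigma$, where $\hat\sigma^2=n^{-1}\sum_i(\xi_i-\bar\xi)^2$. Then $\sum_ib_i=t_n(1+t_n^2/n)^{-1/2}$. Also,
$$\sup_y\big|\Phi\big(y(1+y^2/n)^{-1/2}\big)-\Phi(y)\big|=O(1/n).$$
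Hence $\mathbb E|U-\Phi(-t_n)|=O(1/n)$. This also bounds the $L^1$ distance between the distribution functions of $U$ and $\Phi(-t_n)$.

Hall [16] proved that, for a nonsingular law with a finite third moment,
$$\Pr(t_n\le z)=\Phi(z)+\frac{\gamma(Q)}{6\sqrt n}(2z^2+1)\phi(z)+o(n^{-1/2})$$
uniformly in $z$. Substituting $u=\Phi(z)$, we obtain
$$\sqrt n\,R_n\to\frac{|\gamma(Q)|}6\int(2z^2+1)\phi(z)^2\,dz=\frac{|\gamma(Q)|}{6\sqrt\pi}.\qquad\square$$

**Remark 1** (Dirichlet weights are not optimal). Step 3 of the lower bound is an equality when each normalized weight is $0$ or $c$, which explains the role of half-sampling.

For a Dirichlet process posterior with a fixed base measure, the data weights in the weight model are proportional to i.i.d. exponentials. The same holds for the generative layers of the IBDB, whatever rule selects the concentrations. Then $\sqrt n\sum_i\hat W_i^3\to3/\sqrt2$ and $\max_i\hat W_i\to0$ in probability. By (7), the worst-case deficit of these methods is asymptotically at least $3/2$ times the optimum.

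### 3.3. A Barrier at Each Fixed Level

An average over levels leaves room for a method tuned to a single level. For a curved target, such tuning cannot remove the error. We use the target of Stein's example [17].

**Theorem 3** (Fixed-level barrier). *Let $T$ be the length of the mean vector, and let $Q=N(\mu e_1,I_d)$ with $d\ge2$ and $\mu>0$. Let $k_d$ be the lower quartile of $\chi^2_{d-1}$, and put*
$$\delta=\min\Big\{1,\frac{k_d}{2\mu\sqrt n}\Big\}.$$
*Fix $\alpha\in(0,1/2]$ and use percentile limits of level $1-\alpha$. Let $e_+$ be the probability that the lower limit exceeds $\theta$, and $e_-$ the probability that the upper limit falls below $\theta$. For every $n$ and every posterior-type method,*
$$\sup_{F_f=Q}\max\{|e_+-\alpha|,\,|e_--\alpha|\}\ge\frac{\alpha\delta}{11}.$$

**Proof.** *Step 1 (the two misses).* The two events are $\{\Pi(\theta^*\le\theta)<\alpha\}$ and $\{\Pi(\theta^*\ge\theta)<\alpha\}$, respectively. Use the weight model with $v=(\mu+1)e_1$, and condition on $\nu$. Write $\xi_i=(\mu+V_i,Z_i)$ with $Z_i\in\mathbb R^{d-1}$. Then
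$$(\theta^*)^2-\mu^2\ge2\mu\{w\cdot V+K(w)\},\qquad K(w)=w_0+\frac1{2\mu}\Big|\sum_iw_iZ_i\Big|^2.$$
Define
$$G_+(V)=\nu(w\cdot V\le-K),\qquad G(V)=\nu(w\cdot V\le0),\qquad G_-(V)=\nu(w\cdot V\le K),$$
and put $p_\pm(V)=\Pr_Z\{G_\pm(V)<\alpha\}$. Since $G_+\le G\le G_-$,
$$p_-\le\mathbf 1\{G<\alpha\}\le p_+.\tag{8}$$
The first miss has probability at least $\mathbb Ep_+(V)$. By the symmetry $V\mapsto-V$, the second has probability at most $\mathbb Ep_-(V)$.

For $w\ne0$ we have $(1-w_0)/\sqrt n\le|w|\le1$. Hence, with probability at least $3/4$ over $Z$,
$$K(w)\ge w_0+\frac{k_d|w|^2}{2\mu}\ge\delta|w|.\tag{9}$$

*Step 2 (two separated sets).* Put $A_1=\{p_->1/2\}$ and $A_0=\{p_+<1/2\}$. Suppose that $V\in A_1$, $V'\in A_0$ and $|V-V'|\le\delta$. By (8), $G(V)<\alpha\le G(V')$. The set
$$H=\{w:w\cdot V>0\ge w\cdot V'\}$$
therefore has mass $m=\nu(H)\ge G(V')-G(V)>0$. On $H$ we have $w\cdot V\le\delta|w|$ and $w\cdot V'>-\delta|w|$.

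By Markov's inequality, with probability at least $1/2$ over $Z$, inequality (9) holds on a subset of $H$ of mass at least $m/2$. On that event,
$$G_-(V)\ge G(V)+m/2,\qquad G_+(V')\le G(V')-m/2.$$
Each of the events $\{G_-(V)<\alpha\}$ and $\{G_+(V')\ge\alpha\}$ has probability above $1/2$, so each intersects it. Consequently
$$G(V)+m/2<\alpha\le G(V')-m/2,$$
which contradicts $m\ge G(V')-G(V)$. Thus $A_0$ and $A_1$ are at distance at least $\delta$.

*Step 3 (isoperimetry).* The Gaussian isoperimetric inequality [18] states that the $\delta$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+\delta)$. Also, $\phi\ge\frac23\min(\Phi,1-\Phi)$. So $b=\Pr(V\notin A_0\cup A_1)$ satisfies
$$b\ge\tfrac23\,\delta\,\min\{\Pr(V\in A_0),\Pr(V\in A_1)\}.$$

Put $a=\Pr\{G(V)<\alpha\}$. Since $G(V)+G(-V)\ge1$, we have $a\le1/2$. By (8), $A_1\subseteq\{G<\alpha\}$ and $A_0\subseteq\{G\ge\alpha\}$, so both sets have probability at least $a-b$. It follows that $b\ge2\delta a/5$.

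Outside $A_0\cup A_1$, (8) gives $p_+-p_-\ge1/2$. As $a\ge\mathbb Ep_-$,
$$\mathbb Ep_+\ge\mathbb Ep_-+b/2\ge(1+\delta/5)\,\mathbb Ep_-.$$

*Step 4 (conclusion).* Average this inequality over $\nu$. If $E$ denotes the supremum in the theorem, Proposition 1 gives
$$\alpha+E+\varepsilon\ge(1+\delta/5)(\alpha-E-\varepsilon).$$
Letting $\varepsilon\to0$ yields $E\ge\alpha\delta/(10+\delta)\ge\alpha\delta/11$. $\square$

For fixed $d$ and $\mu$, this target is a smooth function of means near the true value. The double bootstrap, applied to each tail separately, has error $O(n^{-1})$ [6,7], and that error is the same for all pairs with $F_f=Q$. Theorem 3 therefore separates it from every posterior-type method at the same level and over the same class.

## 4. Numerical Illustration

Table 1 evaluates Theorem 1(iii) at $p=0.95$, the level of the risk study in [5]. The bound applies to both the exponential and the Pareto(2.5) laws used there. The entries are computed from the formulas, without simulation.

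**Table 1.** The quantile-ceiling deficit and the lower bound on the worst-case average deficit for $\mathrm{ES}_{0.95}$.

| $n$ | 25 | 50 | 100 | 200 | 1000 |
|---|---|---|---|---|---|
| $p^n$ | 0.277 | 0.077 | 0.006 | $4\times10^{-5}$ | $5\times10^{-23}$ |
| $B(n\log(1/p))$ | 0.115 | 0.084 | 0.061 | 0.044 | 0.020 |

The ceiling deficit decays exponentially in $n$, whereas the barrier decays as $n^{-1/2}$. At $n=100$, every posterior-type method still loses about six percentage points of average coverage in the worst case.

## 5. Discussion and Related Work

### 5.1. Related Work

The closest earlier results concern particular families of methods. Weng [19] gave the second-order expansion of the Bayesian bootstrap mean, and the coverage error of Efron's percentile method is classical [7]. Probability matching, begun by Welch and Peers [20], seeks smooth priors that remove the $n^{-1/2}$ term. Datta [21] studied simultaneous matching for several parametric functions, and Fang and Mukerjee [22] treated empirical-type likelihoods. Those arguments start from an expansion of the posterior. Our lower bounds require no expansion, hold at every sample size in Theorems 1 and 3, and identify the optimum over all kernels in Theorem 2.

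That curvature separates posterior probability from confidence is due to Stein [17] and was emphasized by Fraser [23]. The false confidence theorem [24] covers general additive distributions and concerns belief in suitably chosen false assertions. Theorem 3 gives a rate for the percentile limits of a regular target. Unlike the impossibility theorem of Bahadur and Savage [25], our results hold the law of the variable of interest fixed. Theorem 1(iv) is a worst-case counterpart, for all posterior-type methods, of Athreya's inconsistency result for the bootstrap [26]. Comparison inequalities related to Proposition 3(a) appear in [27].

Recent positive results lie outside the class considered here. The higher-order accurate methods of Owen [28] and He, Lam and Yan [29] studentize the target. Gaffke's Dirichlet bound, whose validity was proved by Vlassis and Thomas (see [30]), places an atom at a known extreme value that depends on the target and on the direction of the limit.

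### 5.2. Interpretation

The results support the central contention of [5], that extending the support and calibrating coverage are different tasks. They also show where calibration must enter. Additional Dirichlet levels produce another posterior-type method, to which the same bounds apply. To pass the barrier, a procedure must do something other than read fixed percentiles from one random probability measure. Studentization and the inner loop of the double bootstrap both do this by using the target.

### 5.3. Limitations and Future Work

The bounds are worst-case statements, and the pairs in Proposition 1 are irregular. They do not exclude a posterior designed for one target, or one that exploits known smoothness. The calibration loop of the IBDB depends on the statistic, so only its generative layers are covered.

Theorems 1 and 2 average over levels. The fixed-level conclusion is proved only for the target of Theorem 3, and only the constant in Theorem 2 is shown to be sharp.

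All three theorems concern one-sided errors, which can cancel in the total coverage of a two-sided interval. Whether that total coverage has a universal barrier of order $n^{-1}$ is not settled here.
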